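# Uncorrelated rough Bergomi models have the option prices of inhomogeneous Lévy models

Claude

*Autonomous unpublished manuscript*

## Abstract

Inhomogeneous Lévy models are calibrated by dividing the characteristic functions implied by options of consecutive maturities. This gives a model only if the quotient is infinitely divisible, and there is no evident reason for that when volatility is stochastic. In this paper, the question is studied for lognormal volatility.

It is proven that the fractional Bergomi model with zero correlation has, at all strikes and maturities, the option prices of a model with independent increments if and only if its Hurst index satisfies $H\le 1/2$. Infinite jump activity is allowed. The positive part holds for every completely monotone kernel, every continuous positive forward variance curve and every independent Lévy driver. For the fractional kernel and a Brownian driver, the high-frequency behaviour of the calibrated triplets is determined. Zero correlation cannot be dropped in general, since the lognormal SABR model with correlation in $(-1,0)$ has no such counterpart. The correlated rough case is left open.

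# Chapter 1. Introduction

A model for a share price is usually fitted to call and put options and then used to price other products. It is therefore important to know what a good fit says about the share price itself.

Exponential Lévy models can be calibrated nonparametrically with the spectral method of Belomestny and Reiß (2006). In practice, the estimates change with the maturity, see Söhl and Trabs (2014). For this reason, the report [R] on which this paper builds gives each period between two maturities its own Lévy triplet, estimated from the quotient of two characteristic functions. It finds different triplets for different periods, proposes the fitted model for pricing exotic options, and asks for a test of homogeneity.

This programme rests on an earlier question. Dependence on the maturity is also what stochastic volatility produces. In that case the increments are dependent, and the quotient need not be a characteristic function at all. One may hope that the calibration then fails, so that option prices tell the two explanations apart.

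It is shown here that the calibration does not fail for the uncorrelated versions of several standard models. These include the model of Hull and White (1987) and the rough models of Bayer et al. (2016) and Gatheral et al. (2018), the latter with fractional Brownian log-volatility. The quotient is infinitely divisible for every pair of maturities, so an inhomogeneous Lévy model, possibly of infinite activity, fits all prices exactly. In the fractional family with a Brownian driver, this happens precisely when $H\le1/2$.

The closest earlier result is due to Carr et al. (2003). They introduced the term *Lévy marginal* and established this property for a square-root clock started at zero. Carmona and Nadtochiy (2012) and Kallsen and Krühner (2015) use inhomogeneous Lévy models to parametrize option surfaces, which presupposes that such a fit exists. The example in the latter paper has volatility driven by jumps. Abi Jaber and De Carvalho (2023) connect Heston-type approximations of rough volatility with jump processes through a limit, whereas the identities below are exact.

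For a single maturity, Thorin (1977) proved that the lognormal law is infinitely divisible, and the product theorems of Bondesson (1992, 2015) extend this to integrated geometric Brownian motion. These results do not address quotients, and they do not cover non-Markovian volatility.

Chapters 2 and 3 contain the definitions and the model. The theorems are stated in Chapter 4 and are applied to testing and pricing in Chapter 5. Chapters 6 and 7 give open questions and the conclusion. The longer proofs are in Chapter 8 and Appendix A.

# Chapter 2. Lévy processes

## 2.1 Inhomogeneous Lévy processes

Fix a horizon $T$, and let $e^{X_t}$ be the discounted share price, with $X_0=0$.

**Definition 1.** A process is *additive* if it starts at $0$, is stochastically continuous and has independent increments. It is an *inhomogeneous Lévy process* for the maturities $0=T_0<T_1<\dots<T_n\le T$ if, in addition, its increments are stationary on each $[T_{j-1},T_j]$.

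If $e^X$ is a martingale, the characteristic functions of an inhomogeneous Lévy process satisfy $\varphi_{T_j}/\varphi_{T_{j-1}}=\exp((T_j-T_{j-1})\psi_j)$, where

$$\psi_j(u)=-\frac{\sigma_j^2}{2}(u^2+iu)+\int\big(e^{iux}-1-iu(e^x-1)\big)\,\nu_j(dx).\tag{2.1}$$

In [R], the measures $\nu_j$ are finite and $\sigma_j>0$. Here, general triplets are allowed.

**Definition 2.** A process $X$ has *Lévy marginals* if there is an additive process $\tilde X$ with $\tilde X_t\overset d=X_t$ for every $t\in[0,T]$.

If $\mathbb Ee^{X_t}=1$ for all $t$, then $e^{\tilde X}$ is a martingale. Definition 2 then says exactly that both models give the same call and put prices at all strikes and maturities.

## 2.2 Complete Bernstein functions

Let $\mathcal{CBF}$ be the set of functions

$$\Phi(\lambda)=b\lambda+\int_{(0,\infty)}\frac{\lambda}{\lambda+q}\,\mu(dq),\qquad b\ge0,\quad \mu\ge 0,\quad\int\frac{\mu(dq)}{1+q}<\infty.\tag{2.2}$$

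Such a function is the Laplace exponent of a subordinator with drift $b$ and Lévy density $\int qe^{-qy}\mu(dq)$. Two facts are used, for functions $\Phi:(0,\infty)\to[0,\infty)$ with $\Phi(0+)=0$ (Schilling et al., 2012, Theorem 6.2 and Corollary 7.6).

1. $\Phi\in\mathcal{CBF}$ if and only if $\Phi$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}\Phi\ge0$ on the upper half-plane.
2. If $\Phi$ is a pointwise limit of non-negative linear combinations of elements of $\mathcal{CBF}$, then $\Phi\in\mathcal{CBF}$.

# Chapter 3. The model

## 3.1 Lognormal volatility

Let $G$ be a measurable centred Gaussian process on $[0,T]$ with continuous covariance $R$. Let the forward variance curve $\xi$ be continuous and strictly positive. Let the *driver* $\Lambda$ be a Lévy process, independent of $G$, with $\mathbb Ee^{\Lambda(1)}=1$. Define

$$v_t=\xi(t)\exp\big(G_t-\tfrac12R(t,t)\big),\qquad V_t=\int_0^tv_r\,dr,\qquad X_t=\Lambda(V_t).\tag{3.1}$$

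Then $e^X$ is a martingale. The *Brownian driver* $\Lambda(y)=B_y-y/2$ gives the usual stochastic volatility model with zero correlation. An asymmetric driver gives skewed smiles. For $\lambda>0$ and $0\le s<t\le T$, put

$$L_t(\lambda)=\mathbb Ee^{-\lambda V_t},\qquad\Phi_{s,t}(\lambda)=\log\frac{L_s(\lambda)}{L_t(\lambda)}.$$

For the Brownian driver, conditioning on $G$ gives

$$\mathbb Ee^{(1/2+iu)X_t}=L_t(\lambda_u),\qquad\lambda_u=\tfrac12\big(u^2+\tfrac14\big).\tag{3.2}$$

The *fractional Bergomi model* has the Brownian driver and

$$G_t=\int_0^tK(t-r)\,dW_r,\qquad K(t)=\frac{\eta\,t^{\alpha-1}}{\Gamma(\alpha)},\qquad\alpha=H+\tfrac12.\tag{3.3}$$

Here $W$ is a Brownian motion, $\eta>0$ and $0<H<1$. The model is called rough if $H<1/2$.

## 3.2 Covariances of Green type

**Definition 3.** A *conductance matrix* is a symmetric matrix with non-positive off-diagonal entries and strictly positive row sums. A *Green matrix* is a limit of inverses of conductance matrices. The covariance $R$ is of *Green type* if $(R(t_i,t_j))_{i,j}$ is a Green matrix for all distinct $t_1,\dots,t_N\in(0,T]$.

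**Proposition 1.** *The covariance of $G$ is of Green type in each of the following cases.*

*(a) $G_t=\int_0^tK(t-r)\,dW_r$, with $K$ completely monotone and locally square integrable.*

*(b) $G$ is stationary with a completely monotone covariance function.*

*(c) $G$ is a multiple of a fractional Brownian motion with $H\le1/2$.*

Case (a) contains the Hull–White model, the Bergomi models whose kernel is a positive sum of exponentials, and (3.3) with $H\le1/2$. Case (c) is known, see Eisenbaum (2003). A direct proof of all three is given in Appendix A.

# Chapter 4. Exact calibration

The first result says that the calibration has an exact solution.

**Theorem 1.** *In the model (3.1), let $R$ be of Green type. Then $\Phi_{s,t}\in\mathcal{CBF}$ for all $0\le s<t\le T$, and the following statements hold.*

*(i) $X$ has Lévy marginals. One can take $\tilde X_t=\Lambda(\tau_t)$, where $\tau$ is an increasing additive process, independent of $\Lambda$, with $\mathbb Ee^{-\lambda(\tau_t-\tau_s)}=e^{-\Phi_{s,t}(\lambda)}$.*

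*(ii) For any maturities $T_1<\dots<T_n$, there is an inhomogeneous Lévy model with the same call and put prices as $X$ at these maturities, for all strikes.*

*(iii) For the Brownian driver, its parameters are $\sigma_j^2=b_j$ and*

$$\nu_j(x)=\int_{(0,\infty)}\frac{q}{\sqrt{2q+1/4}}\exp\Big(-\frac x2-|x|\sqrt{2q+1/4}\Big)\,\mu_j(dq),\tag{4.1}$$

*where $(b_j,\mu_j)$ represents $\Phi_{T_{j-1},T_j}/(T_j-T_{j-1})$ in (2.2).*

Neither the volatility of volatility nor the maturities need to be small. The densities (4.1) are mixtures of double exponential densities with a sharp peak at the origin. This is the shape that the spectral estimator handles least well in [R].

Theorem 1 makes two structural assumptions: the condition on $R$, and the independence of $G$ and $\Lambda$. The next two theorems show that neither can simply be removed.

**Theorem 2.** *In the model (3.1), take the Brownian driver. Let $G$ be given by (3.3), or let it be a non-zero multiple of a fractional Brownian motion, with $0<H<1$. Then $X$ has Lévy marginals if and only if $H\le1/2$.*

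*If $H>1/2$, then for no $0<s<t\le T$ is there a random variable $Y$, independent of $X_s$, with $X_t\overset d=X_s+Y$.*

**Theorem 3.** *Let $\sigma_0,\eta_0>0$ and $-1<\rho\le0$, and let $W,B$ be independent Brownian motions. The lognormal SABR model*

$$d\sigma_t=\eta_0\sigma_t\,dW_t,\qquad dX_t=-\tfrac12\sigma_t^2\,dt+\sigma_t\big(\rho\,dW_t+\sqrt{1-\rho^2}\,dB_t\big)$$

*has Lévy marginals on $[0,T]$ if and only if $\rho=0$.*

The proof of Theorem 1 goes as follows. After discretization, $\Phi_{s,t}$ is a mixture of ratios of Gaussian integrals. For complex $\lambda$ these integrals oscillate, so the sign of the imaginary part cannot be read off. Each ratio is therefore written as a limit of ordinary expectations of a diffusion in $\mathbb C^N$. The Green property confines this diffusion to a product of strips, on which the required sign is evident.

## 4.1 The calibrated triplets

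The spectral method reads the jump activity from the characteristic exponent at high frequencies. Accordingly, define

$$J_j(u)=\int(1-\cos ux)\,e^{x/2}\nu_j(x)\,dx.$$

**Theorem 4.** *Consider the fractional Bergomi model with $H\le1/2$, and the triplets of Theorem 1. Then $\sigma_j=0$ for all $j$, and the following statements hold, with asymptotics as $|u|\to\infty$.*

*(i) $J_1(u)\asymp|u|^{4H/(1+2H)}$.*

*(ii) If $H<1/2$ and $j\ge2$, then*

$$J_j(u)\sim\frac{2\log^2|u|}{\eta^2\,\Gamma(\frac12-H)^2}\cdot\frac1{T_j-T_{j-1}}\int_{T_{j-1}}^{T_j}t^{-1-2H}\,dt.$$

*(iii) If $H=1/2$ and $j\ge2$, then $\nu_j(\mathbb R)\le C/(T_{j-1}T_j)$, where $C$ depends only on $\xi$, $\eta$ and $T$.*

Thus a model with continuous paths is calibrated as a pure jump model. The first period has Blumenthal–Getoor index $4H/(1+2H)$, and all later periods have index $0$. In the rough case, the activity of small jumps in the later periods follows the power law $t^{-1-2H}$, whatever the forward variance curve is.

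# Chapter 5. Applications

## 5.1 Testing

As in [R], suppose that finitely many call or put prices with maturities $T_1,\dots,T_n$ are observed with additive noise. Let $\mathcal H$ be the set of inhomogeneous Lévy martingale models with $\sigma_j>0$ and smooth, compactly supported Lévy densities. No uniform bound on these parameters is imposed.

**Corollary 1.** *Let the noise vector have a fixed Lebesgue density, and let $X$ be as in Theorem 1. For every test, the probability of rejection under $X$ is at most the supremum of this probability over $\mathcal H$.*

*Proof.* Start from the model of Theorem 1(ii). In (2.1), add $1/m$ to $\sigma_j^2$, restrict $\nu_j$ to $1/m\le|x|\le m$, and mollify it on a sufficiently small scale. This gives models in $\mathcal H$ whose exponents converge pointwise to $\psi_j$ as $m\to\infty$.

Hence the put prices converge to those of $X$, and by put–call parity so do the call prices. Translation is continuous in $L^1$, so the laws of the observations converge in total variation. ∎

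By Theorem 4, the calibrated triplets differ between periods even for the Hull–White model, whose dynamics do not depend on time. A rejection of Lévy homogeneity is therefore no evidence that the dynamics depend on time.

## 5.2 Forward-start options

Let $F(s,t)=\mathbb E(e^{X_t-X_s}-1)^+$ be the price of an at-the-money forward-start call. Let $\tilde F(s,t)$ be the same price for the additive process of Theorem 1(i).

**Corollary 2.** *In the fractional Bergomi model with $H\le1/2$, one has $\tilde F\le F$. Moreover, for $0<s<t\le T$ and $t_i=s+i(t-s)/m$, there are $c,C>0$ such that, for all $m$,*

$$\sum_{i=1}^m\tilde F(t_{i-1},t_i)\le C,\qquad\sum_{i=1}^mF(t_{i-1},t_i)\ge c\sqrt m.$$

*Proof.* The at-the-money Black–Scholes price for total variance $y$ is

$$\mathrm{BS}(y)=\frac1{2\pi}\int_{\mathbb R}\frac{1-e^{-\lambda_uy}}{u^2+1/4}\,du,$$

as differentiation in $y$ confirms. We have $F(s,t)=\mathbb E\,\mathrm{BS}(V_t-V_s)$ and $\tilde F(s,t)=\mathbb E\,\mathrm{BS}(\tau_t-\tau_s)$.

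Decreasing functions of a Gaussian vector with non-negative covariances are non-negatively correlated (Pitt, 1982). Applied to Riemann sums, this gives $e^{-\Phi_{s,t}(\lambda)}\ge\mathbb Ee^{-\lambda(V_t-V_s)}$. Hence $\tilde F\le F$.

Since $1-e^{-x}\le x$ and $\Phi$ is additive over intervals, the first sum is at most $(2\pi)^{-1}\int\Phi_{s,t}(\lambda_u)(u^2+1/4)^{-1}du$. This is finite by (8.6) and (8.7) below. The second bound follows from $\mathrm{BS}(y)\ge c\min(\sqrt y,1)$ and $\min_{[s,t]}v>0$ almost surely. ∎

So a model that fits every call and put underprices this cliquet by a factor that grows at least like $\sqrt m$.

## 5.3 Recalibration

In case (a) of Proposition 1, the model conditioned on the past at any date is again of the form (3.1). Only the forward variance curve changes, and for the kernel (3.3) it stays continuous and positive. The uncorrelated rough Bergomi model can therefore be calibrated exactly at every date. In the terminology of Carmona and Nadtochiy (2012), it always has a tangent Lévy model, although neither its price nor its volatility jumps.

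# Chapter 6. Discussion and further research

The main open case is the rough Bergomi model with non-zero correlation. Theorem 3 suggests a negative answer, but its proof uses an identity that is special to Brownian motion. It is also not claimed that the Green property is necessary for a general covariance.

The triplets of Theorem 4 lie outside the class for which [R] proves asymptotic normality. They have no Brownian part, the first one has infinite activity, and $\mathbb Ee^{2X_t}=\infty$. The behaviour of the spectral estimators for these triplets remains to be studied. It would also be interesting to know whether $H$ can be estimated from the power law in Theorem 4(ii).

# Chapter 7. Conclusion

Inhomogeneous Lévy models reproduce all call and put prices of uncorrelated lognormal volatility models of Green type. In the fractional Bergomi family, this happens exactly when $H\le1/2$. An exact calibration to one day of quotes therefore gives no evidence for jumps, for independent increments or for time-dependent dynamics, and it does not by itself justify the resulting exotic prices.

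# Chapter 8. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

## 8.1 A diffusion in complex space

**Proposition 2.** *Let $P$ be an $N\times N$ conductance matrix, and let $G$ be centred Gaussian with covariance $P^{-1}$. For $a\in[0,\infty)^N$, put $V^a=\sum_ia_ie^{G_i}$. Then, for every $k$,*

$$\Psi_k^a(\lambda)=\frac{\lambda\,\mathbb E[e^{G_k}e^{-\lambda V^a}]}{\mathbb E[e^{-\lambda V^a}]}\quad\text{belongs to }\mathcal{CBF}.$$

The proof uses the complex Langevin equation of Parisi (1983). Its usual formal justification is given in Aarts et al. (2010), and the relevance of confinement to a strip was pointed out by Aarts et al. (2013). The contraction argument follows the idea of Earle and Hamilton (1970). The absence of zeros obtained along the way is a statement of the type of Lee and Yang (1952).

Write $w_{ij}=-P_{ij}\ge0$ for $i\ne j$, and $\kappa_i=\sum_jP_{ij}>0$. For $\ell\in\mathbb C$, define

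$$\mathcal S(z)=\tfrac12(z-\ell\mathbf 1)^\top P(z-\ell\mathbf 1)+\sum_ia_ie^{z_i},\qquad I[f]=\int_{\mathbb R^N}f(x)e^{-\mathcal S(x)}dx.$$

The matrix $P$ is positive definite, so $e^{-\mathcal S}$ has Gaussian decay on $\mathbb R^N$. Hence $I[1]$ and $I[e^{z_k}]$ are entire in $\ell$. For real $\ell$, the substitution $x=G+\ell\mathbf 1$ gives

$$\Psi_k^a(e^\ell)=I[e^{z_k}]\,/\,I[1].\tag{8.1}$$

Now fix $\ell$ with $\theta=\operatorname{Im}\ell\in(0,\pi)$, and fix $\delta>0$ with $\theta+2\delta<\pi$. Put

$$D=\{z:0\le\operatorname{Im}z_i\le\theta\text{ for all }i\},\qquad D_r=\{z:-r<\operatorname{Im}z_i<\theta+r\text{ for all }i\}.$$

For a continuous path $\omega$ in $\mathbb R^N$ with $\omega(0)=0$, consider

$$Z_t^z=z-\int_0^t\nabla\mathcal S(Z_r^z)\,dr+\omega(t).\tag{8.2}$$

**Lemma 1.** *For $z\in D_\delta$, equation (8.2) has a unique solution for all $t\ge 0$, and it is holomorphic in $z$. With constants that do not depend on $\omega$, the following statements hold.*

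*(i) $D$ and $D_\delta$ are invariant, and $z\mapsto Z_1^z$ maps $D_\delta$ into $D_{\delta'}$ for some $\delta'\in(0,\delta)$.*

*(ii) $\sup_{t\le1}|Z_t^z|\le C(1+|z|+\Omega)$, where $\Omega=\max_i\sup_{t\le1}|\omega_i(t)|$.*

*(iii) There is a $\gamma<1$ such that $|f(Z_m^x)-f(Z_m^0)|\le C\|f\|_\infty\gamma^m|x|$ for all $x\in\mathbb R^N$, all $m\in\mathbb N$ and all bounded holomorphic $f$ on $D_\delta$.*

*Proof.* The function $Z-\omega$ solves an ordinary differential equation whose vector field is continuous in time and holomorphic in space. This gives local existence, uniqueness and holomorphic dependence on $z$.

(i) Write $Z=x+iy$. Then

$$\dot y_i=\sum_{j\ne i}w_{ij}(y_j-y_i)-\kappa_i(y_i-\theta)-a_ie^{x_i}\sin y_i.$$

Let $z\in D_r$ with $0<r<\delta$. Put $\kappa=\frac12\min_i\kappa_i$ and $\beta(t)=re^{-\kappa t}$. Suppose that there is a first time at which some $y_i$ reaches the boundary of $(-\beta,\theta+\beta)$.

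- If $y_i=\theta+\beta$, then $\sin y_i>0$, so $\dot y_i\le-\kappa_i\beta<\dot\beta$.
- If $y_i=-\beta$, then $\sin y_i<0$, so $\dot y_i\ge\kappa_i\beta>-\dot\beta$.

Both are impossible at a first exit. Hence $Z_t\in D_{\beta(t)}$ as long as the solution exists. This gives (i) with $\delta'=\delta e^{-\kappa}$, where the invariance of $D$ follows by letting $r\downarrow0$.

(ii) Put $b=\tan(\theta/2)$, $p_i=x_i-\omega_i+by_i$ and $p^*=\max_i|p_i|$. For $t\le1$,

$$\dot p_i=O(1+p^*+\Omega)-a_ie^{x_i}\frac{\cos(y_i-\theta/2)}{\cos(\theta/2)}.$$

The subtracted term is non-negative, because $|y_i-\theta/2|<\pi/2$. It is bounded by a constant when $p_i\le-\Omega$, because then $x_i\le b\pi$. Thus, whenever $p^*>\Omega$, the right derivative of $p^*$ is at most $C(1+p^*+\Omega)$. Gronwall's lemma gives (ii), and iteration gives existence for all times.

(iii) The strip $\{-r<\operatorname{Im}\zeta<\theta+r\}$ has width $h_r=\theta+2r$. Its hyperbolic metric has density

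$$\frac{\pi}{h_r\cos\big(\pi(\operatorname{Im}\zeta-\theta/2)/h_r\big)}.$$

Let $d_r$ be the maximum of the $N$ coordinatewise hyperbolic distances on $D_r$. Comparing the densities shows that $d_\delta\le\gamma d_{\delta'}$ on $D_{\delta'}$, with $\gamma=h_{\delta'}/h_\delta<1$. The Schwarz–Pick lemma for polydiscs and (i) then give

$$d_\delta(Z_1^z,Z_1^{z'})\le\gamma\,d_{\delta'}(Z_1^z,Z_1^{z'})\le\gamma\,d_\delta(z,z').$$

Iterating with the shifted paths gives $d_\delta(Z_m^x,Z_m^0)\le\gamma^md_\delta(x,0)\le C\gamma^m|x|$. By the Schwarz–Pick lemma again, $f$ is Lipschitz for $d_\delta$ with constant $C\|f\|_\infty$. ∎

From now on, $\omega$ is $\sqrt2$ times a standard Brownian motion in $\mathbb R^N$.

**Lemma 2.** *One has $I[1]\ne0$. For every bounded holomorphic $f$ on $D_\delta$,*

$$I[f]/I[1]=\lim_{m\to\infty}\mathbb Ef(Z_m^0).$$

*Proof.* The function $f_t(z)=\mathbb Ef(Z_t^z)$ is bounded and holomorphic on $D_\delta$. By Cauchy's estimates, its first and second derivatives are bounded on $D$. The Markov property and Itô's formula give, for $x\in\mathbb R^N\subset D$,

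$$f_{t+h}(x)-f_t(x)=\mathbb E\int_0^h(\mathcal Af_t)(Z_r^x)\,dr,\qquad\mathcal A=\sum_i\big(\partial_i^2-(\partial_i\mathcal S)\,\partial_i\big),$$

where the $\partial_i$ are complex derivatives. By Lemma 1(ii), the integrand is at most $Ce^{C|x|+C\Omega}$ in modulus for $h\le1$. Moreover, $\mathbb Ee^{C\Omega}<\infty$.

By dominated convergence, the continuous function $t\mapsto I[f_t]$ therefore has right derivative

$$I[\mathcal Af_t]=\sum_i\int_{\mathbb R^N}\partial_i\big(e^{-\mathcal S}\partial_if_t\big)\,dx=0.$$

Hence $I[f]=I[f_m]$ for all $m$. Lemma 1(iii) now gives $I[f]-f_m(0)I[1]\to0$.

If $I[1]=0$, it follows that $I[f]=0$ for every such $f$. Taking $f(z)=e^{i\langle u,z\rangle}$ with $u\in\mathbb R^N$ shows that the Fourier transform of $e^{-\mathcal S}$ vanishes, which is false. So $I[1]\ne0$, and the limit follows. ∎

*Proof of Proposition 2.* For $\varepsilon>0$, the function $f(z)=1/(\varepsilon+e^{-z_k})$ is bounded and holomorphic on $D_\delta$, since $\theta+\delta<\pi$. It has $\operatorname{Im}f\ge0$ on $D$, and $Z^0$ stays in $D$. Lemma 2 therefore gives $\operatorname{Im}(I[f]/I[1])\ge0$. On $\mathbb R^N$ we have $0\le f\le e^{x_k}$, so letting $\varepsilon\downarrow0$ gives $\operatorname{Im}(I[e^{z_k}]/I[1])\ge0$.

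By Lemma 2, conjugation and positivity for real $\ell$, the integral $I[1]$ has no zeros with $|\operatorname{Im}\ell|<\pi$. So (8.1) extends $\Psi_k^a$ holomorphically to $\mathbb C\setminus(-\infty,0]$, with non-negative imaginary part on the upper half-plane. Since $\Psi_k^a(0+)=0$, the claim follows from Section 2.2. ∎

## 8.2 Proof of Theorem 1

In the setting of Proposition 2, let $a\le a'$ coordinatewise. Differentiation along the segment from $a$ to $a'$ gives

$$\log\frac{\mathbb Ee^{-\lambda V^a}}{\mathbb Ee^{-\lambda V^{a'}}}=\sum_k(a_k'-a_k)\int_0^1\Psi_k^{a+r(a'-a)}(\lambda)\,dr\ \in\ \mathcal{CBF}.$$

The left-hand side is continuous in the covariance matrix. So it belongs to $\mathcal{CBF}$ for every Green matrix.

Take a partition $0=t_0<\dots<t_N=t$ that contains $s$. Put

$$a_i'=e^{-R(t_i,t_i)/2}\int_{t_{i-1}}^{t_i}\xi(r)\,dr,\qquad a_i=a_i'\,\mathbf 1\{t_i\le s\}.$$

The map $r\mapsto\exp(G_r-R(r,r)/2)$ is continuous in $L^1$. Hence the sums $V^a$ and $V^{a'}$ formed from $(G_{t_i})$ converge in $L^1$ to $V_s$ and $V_t$ as the mesh tends to $0$. Since $\Phi_{s,t}(0+)=0$, we get $\Phi_{s,t}\in\mathcal{CBF}$.

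The laws with Laplace transforms $e^{-\Phi_{s,t}}$ are consistent under convolution, and they tend to $\delta_0$ as $t-s\to0$. They are therefore the increment laws of an increasing additive process $\tau$ (Sato, 1999, Theorems 9.7 and 11.5). By construction, $\tau_t\overset d=V_t$.

Take $\tau$ independent of $\Lambda$. Then $\Lambda(\tau_t)\overset d=X_t$, and conditioning on $\tau$ shows that $\Lambda(\tau)$ is additive. This proves (i).

For (ii), let the clock on $[T_{j-1},T_j]$ instead be a subordinator with exponent $\Phi_{T_{j-1},T_j}/(T_j-T_{j-1})$, independently for each $j$. Part (iii) is the formula for subordination (Sato, 1999, Theorem 30.1), combined with

$$\int_0^\infty e^{-qy}\,\frac{e^{-(x+y/2)^2/(2y)}}{\sqrt{2\pi y}}\,dy=\frac{\exp\big(-x/2-|x|\sqrt{2q+1/4}\big)}{\sqrt{2q+1/4}}.\qquad∎$$

## 8.3 Proof of Theorem 2

For $\lambda>0$ and $s\in[0,T]$, define

$$d\mathbb Q_s=\frac{e^{-\lambda V_s}}{L_s(\lambda)}\,d\mathbb P,\qquad m_s(r)=\lambda\,\mathbb E_{\mathbb Q_s}v_r,\qquad U_s(r)=\int_0^sR(r,x)m_s(x)\,dx.$$

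The next lemma does not need the Green property.

**Lemma 3.** *If $\chi$ is centred and jointly Gaussian with $G$, then $\mathbb E_{\mathbb Q_s}\chi=-\int_0^s\operatorname{Cov}(\chi,G_x)\,m_s(x)\,dx$. Moreover, for all $r\in[0,T]$,*

$$\lambda\xi(r)e^{-U_s(r)-R(r,r)/2}\le m_s(r)\le\lambda\xi(r)e^{-U_s(r)}.\tag{8.3}$$

*Proof.* By the Cameron–Martin formula,

$$\phi(h):=\log\mathbb E\exp\big(h\chi-\tfrac12h^2\mathbb E\chi^2-\lambda V_s\big)=\log\mathbb E\exp\Big(-\lambda\int_0^se^{h\operatorname{Cov}(\chi,G_x)}v_x\,dx\Big).$$

Differentiation at $h=0$ gives the first claim. For $\chi=G_r$, Jensen's inequality then gives the lower bound in (8.3).

If the integral is replaced by a Riemann sum, the last exponential is jointly log-concave in $(G,h)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\phi$ is a limit of concave functions. Hence $\phi(1)-\phi(0)\le\phi'(0)$. For $\chi=G_r$, this is the upper bound. ∎

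For $H\le1/2$, Theorem 2 follows from Theorem 1 and Proposition 1. Let $H>1/2$, and fix $0<s<t\le T$. There are exponents $a,b>0$ such that

$$0\le R(r,x)\le Cr^bx^a\quad(r,x\le s),\qquad R(r,x)\ge cx^a\quad(x\le s\le r\le t).\tag{8.4}$$

For (3.3), take $a=H+\frac12$ and $b=H-\frac12$. In $R(r,x)=\int_0^{r\wedge x}K(r-y)K(x-y)\,dy$, the upper bound follows from $K(r-y)\le K(r)$. The lower bound follows by restricting to $y\le x/2$.

For fractional Brownian motion, take $a=1$ and $b=2H-1$. Both bounds then follow from $R(r,x)=c\int_0^x\int_0^r|y-y'|^{2H-2}dy\,dy'$.

Put $M=\int_0^sx^am_s(x)\,dx$. By (8.3) and (8.4),

$$M\ge c\lambda\int_0^sr^ae^{-CMr^b}dr\ge c\lambda(1+M)^{-(a+1)/b}.$$

Hence $1+M\ge c\lambda^{b/(a+b+1)}$. On $[s,t]$ we have $U_s\ge cM$, so $m_s\le C\lambda e^{-cM}\to0$ as $\lambda\to\infty$. By Jensen's inequality,

$$0\le\Phi_{s,t}(\lambda)=-\log\mathbb E_{\mathbb Q_s}e^{-\lambda(V_t-V_s)}\le\int_s^tm_s(r)\,dr\longrightarrow0.$$

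Suppose that $X_t\overset d=X_s+Y$ with $Y$ independent of $X_s$. Then (3.2) gives

$$e^{-\Phi_{s,t}(\lambda_u)}=\mathbb Ee^{(1/2+iu)Y}\le\mathbb Ee^{Y/2}=e^{-\Phi_{s,t}(1/8)}<1.$$

The left-hand side tends to $1$ as $u\to\infty$, which is a contradiction. ∎

## 8.4 Proof of Theorem 3

For $\rho=0$, Theorem 1 applies with $G=2\eta_0W$. Let $-1<\rho<0$, and put $\bar\rho=\sqrt{1-\rho^2}$. After rescaling time, we may assume that $\eta_0=2$. Then $\sigma_t=\sigma_0M_t$ with $M_t=e^{2W_t-2t}$.

*Step 1: an auxiliary function.* Let $A_t=\int_0^te^{2(W_r+r)}dr$. Alili et al. (1997) proved that $B(A_t)\overset d=\sinh(W_t+\epsilon t)$, where $\epsilon$ is an independent symmetric sign. Equating the densities at $\sqrt\zeta$ gives, for $\zeta>0$,

$$\mathbb E\Big[\frac{e^{-\zeta/(2A_t)}}{\sqrt{2\pi A_t}}\Big]=\frac{e^{-t/2}}{\sqrt{2\pi t}}\,e^{-\Theta(\zeta)/(2t)},\qquad\Theta(\zeta)=\tfrac14\operatorname{arcosh}^2(1+2\zeta).$$

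The function $\Theta$ is holomorphic off $(-\infty,-1]$. The Laplace transform of a positive measure is singular at its abscissa of convergence. So the identity holds, with absolute convergence, for $\operatorname{Re}\zeta>-1$. Replacing $\zeta$ by $\zeta+x^2$ and integrating over $x$ gives, in the same half-plane,

$$\mathbb Ee^{-\zeta/(2A_t)}=\frac{e^{-t/2}}{\sqrt{2\pi t}}\int_{\mathbb R}e^{-\Theta(\zeta+x^2)/(2t)}dx.$$

In particular, $\mathbb Ee^{1/(4A_t)}<\infty$. Let $h(t)$ be this expression at $\zeta_0=(i|\rho|/\bar\rho-1)/2$.

The function $\operatorname{arcosh}$ maps the upper half-plane into the first quadrant, so $\operatorname{Im}\Theta(\zeta_0+x^2)>0$. As $|x|\to\infty$, this imaginary part is $O(x^{-2}\log|x|)$, and the real part is asymptotic to $\log^2|x|$. It follows that $h$ is real-analytic on $(0,\infty)$. Dominated convergence also gives, as $t\to\infty$,

$$2t\operatorname{Im}\int e^{-\Theta(\zeta_0+x^2)/(2t)}dx\longrightarrow-\int\operatorname{Im}\Theta(\zeta_0+x^2)\,dx<0.$$

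So $h$ is not real-valued. Finally, $h(t)\to1$ as $t\to\infty$, because $A_t\uparrow\infty$.

*Step 2: high frequencies.* Put

$$p=\frac1{2\bar\rho^2}+iu,\qquad y=\bar\rho\sigma_0|p|,\qquad z=\frac{|\rho|\,p}{\bar\rho\,|p|}.$$

Then $\bar\rho^2p^2-p=-\bar\rho^2|p|^2$. Conditioning on $W$ gives

$$\mathbb Ee^{pX_t}=\mathbb E\exp\Big(-\frac{zy}2(M_t-1)-\frac{y^2}2\int_0^tM_r^2\,dr\Big).$$

With $z$ replaced by $1$, the integrand is the stochastic exponential of $-y\int M\,dW$, which is a bounded martingale. Under the measure it defines, $Y=yM$ solves $dY=2Y\,d\hat W-2Y^2dt$ for a Brownian motion $\hat W$. This equation can be solved explicitly, which gives

$$\mathbb Ee^{pX_t}=e^{(z-1)y/2}\,\mathbb E\exp\Big(-\frac{z-1}2\cdot\frac{M_t}{1/y+2\int_0^tM_r\,dr}\Big).$$

As $u\to\infty$, we have $(z-1)/2\to\zeta_0$. The last fraction increases to a variable that, by time reversal, has the law of $1/(2A_t)$. Since $\operatorname{Re}z>0$ and $\mathbb Ee^{1/(4A_t)}<\infty$, the last expectation converges to $h(t)$. The prefactor does not depend on $t$.

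*Step 3: the contradiction.* Suppose that $X$ has Lévy marginals. Choose $s\in(0,T)$ with $h(s)\ne0$, and let $t\in(s,T]$. As a function of $u$,

$$\mathbb Ee^{pX_t}/\mathbb Ee^{pX_s}=\mathbb Ee^{p(\tilde X_t-\tilde X_s)}$$

is the Fourier transform of a finite positive measure. Its averages over $[0,u]$ converge to the mass of this measure at $0$. By Step 2, that mass equals $h(t)/h(s)$, which is therefore real.

By analyticity, $h(t)/h(s)$ is real for all $t>0$. Letting $t\to\infty$ shows that $h(s)$ is real. Hence $h$ is real-valued, contradicting Step 1. ∎

## 8.5 Proof of Theorem 4

Write $\ell=\log\lambda$, and let $*$ denote convolution on $[0,\infty)$. Put

$$g_s(r)=\mathbf 1\{r\le s\}\int_r^sK(x-r)m_s(x)\,dx\ \ge 0.$$

Then $U_s=K*g_s$. By Lemma 3, $\mathbb E_{\mathbb Q_s}\int f\,dW=-\int fg_s$ for deterministic $f\in L^2(0,T)$.

For $f\ge0$, the Cameron–Martin formula gives

$$L_t(\lambda)=\mathbb E\exp\Big(\int f\,dW-\tfrac12\|f\|^2-\lambda\int_0^te^{-(K*f)(r)}v_r\,dr\Big).$$

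We bound $e^{-K*f}$ by $1$ on $[0,s]$, apply Jensen's inequality under $\mathbb Q_s$, and use (8.3). This gives

$$\Phi_{s,t}(\lambda)\le\tfrac12\|f\|^2+\int fg_s+\lambda\int_s^t\xi\,e^{-U_s-K*f}.\tag{8.5}$$

### 8.5.1 The first period

Let $h=\lambda^{-1/(1+2H)}\le t$, so that $\lambda h=h^{-2H}$. The average $\bar G=h^{-1}\int_0^hG_r\,dr$ has variance $ch^{2H}$, and Jensen's inequality gives $V_t\ge che^{\bar G}$. Hence

$$L_t(\lambda)\le\mathbb P(\bar G<-1)+e^{-c\lambda h}\le2\exp(-ch^{-2H}).$$

Conversely, use (8.5) with $s=0$ and $f(r)=h^{-\alpha}(1+r/h)^{H/2-\alpha}$. Then $\|f\|^2\le h^{-2H}/H$. Since $f$ decreases, $(K*f)(r)\ge c(r/h)^{H/2}$ for $r\ge h$. So the last term of (8.5) is at most $C\lambda h$.

Thus $\Phi_{0,t}(\lambda)\asymp\lambda^{2H/(1+2H)}$. In particular, $\Phi_{s,t}(\lambda)\le\Phi_{0,t}(\lambda)=o(\lambda)$, so that $\sigma_j^2=b_j=0$. Taking real parts in the Lévy–Khintchine formula and using (3.2) now gives

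$$(T_j-T_{j-1})J_j(u)=\Phi_{T_{j-1},T_j}(\lambda_u)-\Phi_{T_{j-1},T_j}(1/8).$$

This proves (i).

### 8.5.2 Later periods for $H<1/2$

Let $k(r)=r^{-\alpha}/(\eta\Gamma(1-\alpha))$, so that $K*k=1$. Since $\log\lambda_u\sim2\log|u|$, part (ii) follows from

$$\Phi_{s,t}(\lambda)\sim\frac{\ell^2}2\int_s^tk(r)^2dr\qquad(0<s<t,\ \lambda\to\infty).\tag{8.6}$$

*Step 1: $U_s\le\ell+C$ on $[0,T]$.* Let $A=\{r\le s:U_s(r)\le\ell\}$. The potential $\int_AR(\cdot,x)m_s(x)\,dx$ is at most $\ell$ on $A$. By Lemma 5, it is at most $\ell$ everywhere. On $[0,s]\setminus A$, (8.3) gives $m_s\le\xi$, so the rest of $U_s$ is bounded.

*Step 2: $U_s/\ell\to1$ on $(0,s]$.* Fix $r_0>0$ and $\varepsilon\in(0,1)$. The function $R(r,x)/x^\alpha$ extends to a continuous positive function on $[r_0,T]\times[0,T]$, with value $\eta K(r)/\Gamma(\alpha+1)$ at $x=0$. Hence there is an $h>0$, independent of $\lambda$, with

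$$U_s(r)\le(1+\varepsilon)U_s(r')\qquad\text{for }r,r'\in[r_0,T],\ |r-r'|\le h.$$

Together with Step 1, this shows that the functions $U_s/\ell$ are equicontinuous on $[r_0,T]$.

Suppose that $U_s(r')\le(1-\varepsilon)\ell$ for a fixed $r'\in(r_0,s]$. Then $U_s\le(1-\varepsilon^2)\ell$ on a fixed interval to the left of $r'$. On this interval, (8.3) gives $m_s\ge c\lambda^{\varepsilon^2}$. Hence $U_s(r')\ge c\lambda^{\varepsilon^2}$, which contradicts Step 1 for large $\lambda$.

*Step 3: the limit of $g_s$.* We have $\int_0^rg_s=(k*U_s)(r)$. By Steps 1 and 2, the measures $\ell^{-1}g_s(r)\,dr$ converge weakly to $k(r)\mathbf 1_{[0,s]}(r)\,dr$. It follows that $U_s/\ell\to K*(k\mathbf 1_{[0,s]})$ pointwise on $(s,T]$. By equicontinuity, the convergence is uniform on $[s,T]$.

*Step 4: the lower bound.* Let $f=\ell k\mathbf 1_{(s,t]}$ and $\chi=\int f\,dW$. The variable $\chi$ is independent of $V_s$, and $d\mathbb Q_t/d\mathbb Q_s\le e^{\Phi_{s,t}}$. Jensen's inequality and Step 3 for $g_t$ give

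$$\Phi_{s,t}+\tfrac12\|f\|^2\ge\log\mathbb E_{\mathbb Q_t}e^{-\chi}\ge\int fg_t=\ell^2\Big(\int_s^tk^2+o(1)\Big).$$

This is the lower bound in (8.6).

*Step 5: the upper bound.* Let $f=\ell(k\mathbf 1_{(s,t]}+\varepsilon\mathbf 1_{[0,t]})$. By Step 3, uniformly on $[s,t]$ and for large $\lambda$,

$$U_s+K*f\ge\ell\Big(1-o(1)+\varepsilon\int_0^sK\Big)\ge\ell.$$

So the last term of (8.5) is bounded. Moreover, $\int fg_s=O(\varepsilon\ell^2)$ and $\|f\|^2=\ell^2(\int_s^tk^2+O(\varepsilon))$. Letting $\lambda\to\infty$ and then $\varepsilon\downarrow0$ proves (8.6).

### 8.5.3 Later periods for $H=1/2$

Here $R(r,x)=\eta^2\min(r,x)$. Put $y=\ell-U_t$ on $[0,t]$. Then $y'\le0$ and $y'(t)=0$, and (8.3) gives $y''=\eta^2m_t\ge ce^y$. Multiplying by $y'$ and integrating gives $y'(r)^2\ge2c(e^{y(r)}-e^{y(t)})$. Hence

$$t\le\int_{y(t)}^\infty\frac{dx}{\sqrt{2c(e^x-e^{y(t)})}}=\frac{\pi e^{-y(t)/2}}{\sqrt{2c}}.$$

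By (8.3) again, $\partial_t\Phi_{0,t}=m_t(t)\le\xi(t)e^{y(t)}\le C/t^2$. Therefore

$$\Phi_{s,t}(\lambda)\le C(1/s-1/t)\qquad\text{for all }\lambda>0.\tag{8.7}$$

The kernel in (4.1) is a probability density in $x$. So $(T_j-T_{j-1})\nu_j(\mathbb R)=\lim_{\lambda\to\infty}\Phi_{T_{j-1},T_j}(\lambda)$, and (iii) follows. ∎

# Appendix A. Additional lemmas

**Lemma 4.** *The class of Green matrices is closed under limits and positive multiples. It is also closed under deleting a coordinate, and under conditioning on a coordinate with positive variance.*

*Proof.* The first two claims are clear. For the others, by continuity, it suffices to consider $P^{-1}$ with $P$ a conductance matrix. Conditioning on coordinate $N$ removes a row and a column from $P$, which leaves a conductance matrix. Deleting the coordinate replaces $P$ by $(P_{ij}-P_{iN}P_{Nj}/P_{NN})_{i,j<N}$. This matrix has non-positive off-diagonal entries and row sums $\kappa_i-P_{iN}\kappa_N/P_{NN}>0$. ∎

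The next lemma is the classical maximum principle.

**Lemma 5.** *Let $R$ be continuous and of Green type. Let $m\ge0$ be integrable and vanish off a non-empty compact set $A\subset[0,T]$. Then $\int R(\cdot,x)m(x)\,dx$ attains its maximum over $[0,T]$ on $A$.*

*Proof.* Let $P$ be a conductance matrix, and let $Pu=m\ge0$ in $\mathbb R^N$. At a minimum of $u$ we have $0\le m_i\le\kappa_iu_i$, so $u\ge0$. At a maximum with $m_i=0$ we have $0\ge\kappa_iu_i$, so $u=0$. Hence, for $m\neq 0$, the maximum is attained on the support of $m$.

This passes to Green matrices, and so to measures with finite support in $A\setminus\{0\}$. Such measures approximate $m(x)\,dx$, and their potentials converge uniformly. ∎

*Proof of Proposition 1.* (a) By Bernstein's theorem, $K$ is a limit in $L^2(0,T)$ of finite sums $\sum_ra_re^{-b_rt}$ with $a_r>0$ and distinct $b_r>0$. So let $K$ be such a sum. For $h>0$, put $k_j=\sqrt h\,K(jh)$ and

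$$k(z)=\sum_{j\ge0}k_jz^j=\sqrt h\sum_r\frac{a_r}{1-e^{-b_rh}z}.$$

This rational function increases between its poles, which lie in $(1,\infty)$. All its zeros $\zeta_i$ lie between the poles. Therefore

$$-1/k(z)=\beta_0+\beta_1z+\sum_i\frac{\gamma_i}{\zeta_i-z},\qquad\beta_1,\gamma_i>0,\quad\zeta_i>1.$$

It follows that $1/k(z)=d_0-\sum_{j\ge1}d_jz^j$, where $d_1\ge d_2\ge\dots\ge0$ and $\Delta:=d_0-\sum_{j\ge1}d_j=1/k(1)>0$.

Let $g_i=\sum_{j=0}^ik_{i-j}\epsilon_j$ for $0\le i\le N$, with independent standard normal $\epsilon_j$. Then $\epsilon=Mg$, where $M$ is the lower triangular Toeplitz matrix with first column $(d_0,-d_1,\dots,-d_N)$. The inverse covariance of $g$ is $P=M^\top M$. For $i<j$,

$$P_{ij}=-d_0d_{j-i}+\sum_{l=1}^{N-j}d_ld_{l+j-i}\le-d_{j-i}\Delta\le0.$$

The vector $e=M\mathbf 1$ is positive and non-increasing. So

$$(P\mathbf 1)_i=d_0e_i-\sum_{l=1}^{N-i}d_le_{i+l}\ge e_i\Delta>0.$$

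Thus $P$ is a conductance matrix. The covariances of $g_{\lfloor t/h\rfloor}$ converge to those of $G_t$ as $h\to0$, and Lemma 4 proves (a).

(b) By approximation, let the covariance function be $\sum_{r=1}^ma_re^{-b_r|t|}$ with $a_r>0$ and $0<b_1<\dots<b_m$. Its Fourier transform is

$$\sum_r\frac{2a_rb_r}{b_r^2+u^2}=c^2\,\frac{\prod_{r<m}(\beta_r^2+u^2)}{\prod_{r\le m}(b_r^2+u^2)},\qquad b_r<\beta_r<b_{r+1}.$$

By the interlacing, $c\prod(p+\beta_r)/\prod(p+b_r)$ has positive residues. It is therefore the Laplace transform of a positive sum of exponentials $K$, and the covariance function equals $\int_0^\infty K(r)K(r+|t|)\,dr$. This is the limit of the covariance in (a) when all times are shifted to infinity.

(c) For $H\le1/2$, the function $(2\varepsilon)^{-1}\exp(-\varepsilon t^{2H})$ is completely monotone. Condition the corresponding stationary process on its value at $0$. The resulting covariance is of Green type by (b) and Lemma 4. As $\varepsilon\downarrow0$, it converges to $\frac12(s^{2H}+t^{2H}-|t-s|^{2H})$. ∎

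# Bibliography

[R] The source report: a thesis on the nonparametric calibration of inhomogeneous Lévy processes from option prices by Fourier techniques.

Aarts, G., Giudice, P. and Seiler, E. (2013). Localised distributions and criteria for correctness in complex Langevin dynamics. arXiv:1306.3075.

Aarts, G., Seiler, E. and Stamatescu, I.-O. (2010). Complex Langevin method: when can it be trusted? *Phys. Rev. D* 81.

Abi Jaber, E. and De Carvalho, N. (2023). Reconciling rough volatility with jumps. arXiv:2303.07222.

Alili, L., Dufresne, D. and Yor, M. (1997). Sur l'identité de Bougerol pour les fonctionnelles exponentielles du mouvement brownien avec drift. In *Exponential Functionals and Principal Values Related to Brownian Motion*. Bibl. Rev. Mat. Iberoamericana.

Bayer, C., Friz, P. and Gatheral, J. (2016). Pricing under rough volatility. *Quant. Finance* 16.

Belomestny, D. and Reiß, M. (2006). Spectral calibration of exponential Lévy models. *Finance Stoch.* 10.

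Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer.

Bondesson, L. (2015). A class of probability distributions that is closed with respect to addition as well as multiplication of independent random variables. *J. Theoret. Probab.* 28.

Carmona, R. and Nadtochiy, S. (2012). Tangent Lévy market models. *Finance Stoch.* 16.

Carr, P., Geman, H., Madan, D. and Yor, M. (2003). Stochastic volatility for Lévy processes. *Math. Finance* 13.

Earle, C. and Hamilton, R. (1970). A fixed point theorem for holomorphic mappings. *Proc. Sympos. Pure Math.* 16.

Eisenbaum, N. (2003). On the infinite divisibility of squared Gaussian processes. *Probab. Theory Related Fields* 125.

Gatheral, J., Jaisson, T. and Rosenbaum, M. (2018). Volatility is rough. *Quant. Finance* 18.

Hull, J. and White, A. (1987). The pricing of options on assets with stochastic volatilities. *J. Finance* 42.

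Kallsen, J. and Krühner, P. (2015). On a Heath–Jarrow–Morton approach for stock options. *Finance Stoch.* 19.

Lee, T. D. and Yang, C. N. (1952). Statistical theory of equations of state and phase transitions II. *Phys. Rev.* 87.

Parisi, G. (1983). On complex probabilities. *Phys. Lett. B* 131.

Pitt, L. (1982). Positively correlated normal variables are associated. *Ann. Probab.* 10.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Schilling, R., Song, R. and Vondraček, Z. (2012). *Bernstein Functions*, 2nd edition. De Gruyter.

Söhl, J. and Trabs, M. (2014). Option calibration of exponential Lévy models: confidence intervals and empirical results. *J. Comput. Finance* 18.

Thorin, O. (1977). On the infinite divisibility of the lognormal distribution. *Scand. Actuar. J.*
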